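# Mixing by Cancellation in Bernoulli Autoregressive Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Bernoulli Autoregressive (BAR) process, each of $p$ binary nodes is influenced positively by some parents and negatively by others. The known mixing bound discards these signs and diverges as the noise vanishes. We ask whether cancellation between the two kinds of influence can mix the network by itself. Let $\tau$ be the first time at which the powers of the signed $p\times p$ coefficient matrix have $\ell_\infty$ operator norm at most $1/2$. We prove that
$$\tau\le t_{mix}(1/4)\le \tau\lceil 64\log 4p\rceil$$
for every BAR process, with no assumption on noise, degrees or symmetry. Both inequalities are sharp up to constants. For symmetric, unbiased networks with subexponential growth and a spectral gap, we also prove cutoff and locate it. As an application, we determine the mixing time of the noiseless antivoter model on every graph up to a factor $O(\log^2p)$, and show that on the triangular torus it has cutoff at time $\log p$.

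## 1 Introduction

Networks of opinions, genes and neurons contain both activating and inhibiting links. Katselis, Beck and Srikant (2016) introduced the BAR process to model such networks. They proved that $t_{mix}(\theta)\le\lceil b^{-1}\log(p/(\theta b))\rceil$, where $b$ is the smallest weight that a node gives to its private noise. This bound does not distinguish the two kinds of link.

The signs do appear elsewhere in their paper. To compute stationary marginals, they form a signed matrix $\hat A$ and show that its spectral radius is at most that of the unsigned matrix $\bar A$. The difference can be extreme: $\hat A$ may be nilpotent while $\bar A$ is stochastic. This suggests the following question.

> *Is the mixing time of a BAR process governed by the signed matrix $\hat A$?*

The matrix $\hat A$ describes only the means of individual nodes. Information that cancels out of the means could survive in correlations, and Section 7 shows that for a while it does. The problem is to bound how long.

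### 1.1 Main Results

We show that the network mixes at most $O(\log p)$ times more slowly than its slowest single node, and that this factor is optimal. Thus a $p\times p$ matrix computation estimates the mixing time of a chain on $2^p$ states, which is in general neither monotone nor reversible. Under symmetry and growth conditions, we find the mixing time up to a factor $1+o(1)$. Both results hold for synchronous and single-site updates, and both allow the noise to be absent.

### 1.2 Other Related Work

Without noise, the single-site process is the voter model with anti-voter bonds. Gantert, Löwe and Steif (2005, Theorem 6.1) proved that this model is ergodic exactly when its one-site marginals converge to the fair law from every initial state. That qualitative statement is the closest predecessor of our main theorem. Astoquillca and Valesin (2026) review and extend the ergodic theory.

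When all links are negative, one obtains the antivoter model of Matloff (1977). Huber and Reinert (2004) bounded its mixing time by $O(p^3r/c)$ updates on an $r$-regular graph with minimum cut $c$. This is the best general bound that we know of, and it is never below order $p^2$ updates per node.

Ramadas (2014) proved rapid mixing for the noisy voter model. Cutoff was established by Cox, Peres and Steif (2016) and, from general initial states, by Caddeo and Lubetzky (2025). These results rely on the noise. The Dobrushin-type criteria of Hayes (2006) and Dyer, Goldberg and Jerrum (2009) use norms of a nonnegative influence matrix. Here that matrix is $\bar A$, whose spectral radius is one in the absence of noise.

We use the duality of Holley and Liggett (1975) and compose random maps backwards in time, as in Propp and Wilson (1996). Our cutoff proof follows the reduction to bounded, well-separated clusters due to Lubetzky and Sly (2013, 2021), also used by Caddeo and Lubetzky. The new ingredients are the coupling of Section 5, which takes the place of noise, and a local estimate that needs no lower bound on stationary probabilities.

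### 1.3 Organization

Section 2 explains the ideas. Section 3 defines the model, and Section 4 states the two main theorems, which are proved in Sections 5 and 6. Section 7 establishes sharpness. Section 8 treats related models, and Section 9 concludes.

## 2 Main Contributions: A Conceptual Overview

**Theorem 1** (Mixing time, informal). *If every single node forgets the initial state within time $\tau$, then the entire network forgets it within time $O(\tau\log p)$.*

Trace the value of each node backwards in time. This gives coalescing paths, each carrying a sign. A node forgets the initial state when its possible paths can be matched into pairs with the same endpoint and opposite signs. We sample such a pair and let the initial value at the common endpoint decide which of the two paths is used. The node then takes the same value whatever the initial state is.

This can fail if the pair touches the path of another node. However, if paths are likely to touch, then they are likely to coalesce, which also reduces the number of values that must be traced. In either case a constant fraction of the paths disappears in time $\tau$.

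**Theorem 2** (Cutoff, informal). *A symmetric, unbiased network with subexponential growth and a spectral gap mixes abruptly, at the time when the Frobenius norm of $\hat A^t$ falls to one.*

## 3 Bernoulli Autoregressive Processes

We encode the states as spins $\sigma_t\in\{\pm1\}^p$. The parameters are weights $a_{ij},b_i\ge0$ with $\sum_ja_{ij}+b_i=1$, signs $s_{ij}\in\{\pm1\}$, and $\rho_w\in[0,1]$. Put $\bar A=(a_{ij})$ and $\hat A=(s_{ij}a_{ij})$. An update of node $i$ executes an independent random *instruction*:

- with probability $a_{ij}$, take the value $s_{ij}\sigma(j)$;
- with probability $b_i$, take a fresh spin, equal to $+1$ with probability $\rho_w$.

In the *synchronous* process, all nodes update simultaneously at integer times. This is the BAR chain of Katselis et al., except that we allow $b_i=0$ and impose no bounds on degrees or weights. In the *asynchronous* process, nodes update at the rings of independent rate-one Poisson clocks. This is their BAR random walk, run at rate $p$. Statements apply to both processes unless otherwise indicated, with integer times in the synchronous case.

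Let $M_t=\hat A^t$ or $M_t=e^{t(\hat A-I)}$, respectively. Then
$$E_x\sigma_t-E_y\sigma_t=M_t(x-y).\tag{1}$$
Define
$$\epsilon(t)=\|M_t\|_\infty=\max_i\sum_j|M_t(i,j)|,\qquad \tau=\inf\{t:\epsilon(t)\le1/2\}.$$
For $Z\subseteq[p]$, let $\bar d_Z(t)$ be the largest total variation distance between the laws of $\sigma_t|_Z$ from two initial states. Write $\bar d=\bar d_{[p]}$. By (1),
$$\epsilon(t)=\max_i\bar d_{\{i\}}(t)\le\bar d(t).\tag{2}$$
When the stationary law $\pi$ is unique, $d(t)$ denotes the worst-case distance to it, and $t_{mix}(\theta)=\inf\{t:d(t)\le\theta\}$. Recall that $d\le\bar d\le2d$.

**Lineages.** Fix a duration $T$ and read the instructions backwards in time. The *lineage* of $u$ starts at $u$. It jumps from $i$ to $j$ on encountering an instruction at $i$ to copy $j$, and it jumps to a cemetery $\dagger$ on encountering a fresh spin. It records the instructions that it uses.

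Let $Q_u$ be the law of this lineage and $J$ its endpoint. Let $S$ be the product of the signs encountered, including the fresh spin if there is one. With the convention $x(\dagger)=1$, the process started at $x$ satisfies
$$\sigma_T(u)=S\,x(J),\qquad E[S\,\mathbb I\{J=j\}]=M_T(u,j)\quad(j\in[p]).\tag{3}$$

Two paths *meet* if they occupy the same node of $[p]$ at the same time. Lineages read from the same instructions coincide after they meet. We call the lineages of a set of nodes its *forest*. To *graft* a path onto a forest is to follow the path until it first meets the forest, and to follow the forest from then on.

**Lemma 1.** *Let $u\notin Y$. Grafting an independent path of law $Q_u$ onto the forest of $Y$ gives the law of the forest of $Y\cup\{u\}$.*

*Proof.* This is the usual sequential construction of coalescing walks. Exposing the forest of $Y$ reveals only the instructions along it. The others keep their original independent laws, and the lineage of $u$ uses only those until it meets the forest. ∎

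## 4 Main Results

### 4.1 Mixing Time Bound for a General BAR Process

**Theorem 3.** *For every BAR process, every $T>0$, every integer $k\ge0$ and every $Z\subseteq[p]$,*
$$\bar d_Z(kT)\le|Z|\exp\left(-\frac{k(1-\epsilon(T))}{32}\right).\tag{4}$$
*If $\tau<\infty$, then the stationary law is unique and, for all $\theta\in(0,1)$,*
$$t_{mix}(1/4)\ge\tau,\qquad t_{mix}(\theta)\le\tau\lceil64\log(p/\theta)\rceil.$$

**Remark.** If $\tau=\infty$, then (2) shows that the process never mixes. In the synchronous case, $T=1$ recovers the bound of Katselis et al. up to a constant, since $\epsilon(1)=1-\min_ib_i$.

### 4.2 Cutoff

Consider a sequence of BAR processes with $p\to\infty$, all synchronous or all asynchronous. In the following conditions, $\gamma>0$, $a_{min}>0$ and the function $V$ do not depend on $p$.

- **(C1)** The matrix $\hat A$ is symmetric, and either $\rho_w=1/2$ or all $b_i$ vanish.
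- **(C2)** The spectral norm satisfies $\|M_1\|_2\le e^{-\gamma}$.
- **(C3)** In the graph of nonzero weights, every ball $\mathcal B(u,r)$ has at most $V(r)$ nodes, where $\log V(r)=o(r)$. Every row of $\bar A$ has an entry of size at least $a_{min}$.

**Theorem 4.** *Assume (C1)–(C3), and let $t_*=\inf\{t:\|M_t\|_F\le1\}$, where $\|\cdot\|_F$ is the Frobenius norm. Then $t_*=\Theta(\log p)$, and for every fixed $\theta\in(0,1)$,*
$$t_{mix}(\theta)=(1+o(1))\,t_*.$$

## 5 Proof of Theorem 3

We begin by pairing paths of opposite sign.

**Lemma 2.** *For each $u$ there is a random pair $(\omega_u^+,\omega_u^-)$ of paths, each of law $Q_u$, with a common endpoint. With probability at least $1-\epsilon(T)$ the pair is* blind, *meaning that either the endpoint is $\dagger$ or the two signs are opposite.*

*Proof.* First sample the endpoint $J$. If $J=\dagger$, use the same path twice. Given $J=j\in[p]$, the sign $S$ has mean $M_T(u,j)/P(J=j)$ by (3). The total variation distance between the conditional laws of $S$ and $-S$ is the absolute value of this mean. Couple the two signs so that they fail to be opposite with exactly this probability, and then sample each path given its endpoint and sign. The total failure probability is $\sum_j|M_T(u,j)|\le\epsilon(T)$. ∎

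### Choice of Coupling

Fix $Z\subseteq[p]$ and call its elements *particles*. One *round* uses the following independent ingredients:

1. the instructions for a period of length $T$;
2. a uniform label $U_u\in[0,1]$ for each particle;
3. a pair $(\omega_u^+,\omega_u^-)$ from Lemma 2 for each particle.

The particles in $D=\{u\in Z:U_u>1/2\}$ are *doubled*. Let $\mathcal F$ be the forest of $Z\setminus D$, read from the instructions. For $u\notin D$, let $J_u$ be the endpoint of its lineage. For $u\in D$, let $J_u$ be the endpoint of its pair.

Given an initial state $x$, select for each $u\in D$ the path $\omega_u^{x(J_u)}$. Starting from $\mathcal F$, graft the selected paths one at a time, in increasing order of $u$. Evaluate the resulting lineages at $x$ as in (3). This defines a random map
$$\Phi:\{\pm1\}^p\to\{\pm1\}^Z.$$

A doubled particle $u$ is *isolated* if both of the following hold:

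- neither of its two paths meets $\mathcal F$;
- no path $\omega_v^\pm$ with $v\in D\setminus\{u\}$ meets either path of $u$ before meeting $\mathcal F$.

Here a path that never meets $\mathcal F$ is considered in its entirety. A particle $u$ is *removed* in any of the following cases:

- **(R1)** $J_u=\dagger$;
- **(R2)** $u\notin D$, and its lineage meets the lineage of a particle with a smaller label;
- **(R3)** $u\in D$, $u$ is isolated, and its pair is blind.

Put $Z'=\{J_u:u\text{ is not removed}\}$. This set does not depend on $x$.

### Mixing Time Bound Strategy

We show that a round reduces the problem from $Z$ to $Z'$, and that $Z'$ is smaller on average.

**Lemma 3.** *Condition on any distinct values of the labels. For each $x$, $\Phi(x)$ has the law of $\sigma_T|_Z$ started from $x$. Moreover, $\Phi(x)$ depends on $x$ only through $x|_{Z'}$. Consequently, for all $t\ge0$,*
$$\bar d_Z(t+T)\le E\,\bar d_{Z'}(t).\tag{5}$$

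*Proof.* Fix $x$. Given $J_u=j$, each path of a doubled particle has law $Q_u(\cdot\mid J=j)$, and the selection depends only on $j$. The selected path therefore has law $Q_u$. The selected paths are independent of each other and of $\mathcal F$. Lemma 1 gives the first claim.

For the second claim, note that a doubled particle follows its own path at most until that path first meets $\mathcal F$. Hence, whatever $x$ is, an isolated particle follows its selected path to the end, and no other lineage joins it. Deleting isolated particles therefore changes no other lineage.

An isolated particle with a blind pair receives the value $S(\omega_u^+)$ for every $x$. Indeed, if $x(J_u)=-1$, then its value is $-S(\omega_u^-)=S(\omega_u^+)$. Delete all these particles.

Every remaining doubled particle has $J_u\in Z'\cup\{\dagger\}$, so its selected path is determined by $x|_{Z'}$. Every tree of $\mathcal F$ also ends in $Z'\cup\{\dagger\}$, because (R2) does not apply to its particle of smallest label. Thus $x|_{Z'}$ determines all the remaining lineages and the spins at their endpoints.

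Finally, by the Markov property, $\sigma_{t+T}|_Z$ has the law of $\Phi(\sigma_t)$, with the round independent of $\sigma_t$. Conditioning on the round gives (5). ∎

**Lemma 4.** *Each particle is removed with probability at least $(1-\epsilon(T))/32$.*

*Proof.* Fix $u\in Z$. Read the forest of all of $Z$ from the instructions, and let $C$ be the set of other particles whose lineages meet that of $u$. This set is independent of the labels. Put $r=P(C\ne\emptyset)$.

If $C\ne\emptyset$, let $v$ be its least element. The event $U_v<U_u\le1/2$ has probability $1/8$ and implies (R2). Hence (R2) has probability at least $r/8$.

Next condition on $D$, with $u\in D$. By Lemma 1, for either sign $\alpha$,
$$P(\omega_u^\alpha\text{ meets }\mathcal F\mid D)=P(C\not\subseteq D\mid D)\le r.$$
For $v\in D\setminus\{u\}$ and signs $\alpha,\beta$, the objects $\mathcal F,\omega_u^\alpha,\omega_v^\beta$ are independent. Grafting first $\omega_u^\alpha$ and then $\omega_v^\beta$ shows that
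$$P\big(\omega_u^\alpha\text{ avoids }\mathcal F,\ \omega_v^\beta\text{ meets }\omega_u^\alpha\text{ before }\mathcal F\mid D\big)=P(v\in C\subseteq D\mid D).$$
If $u$ is not isolated, then one of these two kinds of event occurs. Sum over $v,\alpha,\beta$ and average over $D$. Each other particle belongs to $D$ independently with probability $1/2$, so
$$P(u\text{ is not isolated}\mid u\in D)\le2r+4E\big[|C|\,2^{-|C|}\big]\le4r.\tag{6}$$
The last step uses $n2^{-n}\le1/2$ for integers $n\ge1$.

By Lemma 2, (R3) has probability at least $\frac12(1-\epsilon(T)-4r)_+$. The events (R2) and (R3) are disjoint, and their probabilities sum to at least
$$\frac r8+\frac{1-\epsilon(T)-4r}{32}=\frac{1-\epsilon(T)}{32}.\qquad∎$$

### Proof of the Mixing Time Bound

Let $Z_0=Z$, and obtain $Z_{j+1}$ from $Z_j$ by a round with fresh randomness. Lemmas 3 and 4 give
$$\bar d_Z(t+kT)\le E\,\bar d_{Z_k}(t),\qquad E|Z_k|\le|Z|\left(1-\frac{1-\epsilon(T)}{32}\right)^k.\tag{7}$$
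Since $\bar d_{Z_k}(0)\le|Z_k|$, this proves (4). Taking $T=\tau$ and $Z=[p]$ gives uniqueness of $\pi$ and the upper bound. For $t<\tau$, (2) gives $d(t)\ge\epsilon(t)/2>1/4$, which is the lower bound. ∎

**Remark.** Once $Z_k$ is empty, the composition of the first $k$ maps is constant, and further rounds do not change its value. When $\tau<\infty$, that value is therefore an exact sample from the marginal of $\pi$ on $Z$.

## 6 Proof of Theorem 4

By symmetry and (C2), $\|M_t\|_2\le e^{-\gamma t}$. Therefore
$$\|M_{t+s}\|_F\le e^{-\gamma s}\|M_t\|_F,\tag{8}$$
and $t_*=O(\log p)$. The eigenvalues of $\hat A$ lie in $[-1,1]$, so $\|M_t\|_F^2\ge pe^{-4t}$ in the asynchronous case. In the synchronous case, Jensen's inequality gives $\|M_t\|_F^2\ge p(\|\hat A\|_F^2/p)^t\ge p\,a_{min}^{2t}$. Hence $t_*=\Theta(\log p)$.

### 6.1 The Lower Bound

We use a linear statistic, in the manner of Wilson (2004).

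**Lemma 5.** *Under (C1) and (C2), $t_{mix}(\theta)\ge t_*-O_{\gamma,\theta}(1)$.*

*Proof.* From a deterministic initial state, the covariance matrix of $\sigma_t$ satisfies $\Sigma_0=0$ and, in the two cases,
$$\Sigma_{t+1}=\hat A\Sigma_t\hat A+\Delta_t\qquad\text{or}\qquad\dot\Sigma_t=(\hat A-I)\Sigma_t+\Sigma_t(\hat A-I)+\Delta_t.$$
Here $\Delta_t$ is diagonal. Its entries are expected conditional variances, at most $1$, in the first case. In the second they are four times the expected flip rates, at most $4$. Summing or integrating gives $\|\Sigma_t\|_2\le\kappa:=1+2/\gamma$.

By (C1), $E_x\sigma_t=M_tx$. Letting $t\to\infty$ shows that $\pi$ has mean zero and obeys the same covariance bound.

The average of $\|M_tx\|_2^2$ over $x\in\{\pm1\}^p$ is $\|M_t\|_F^2$. Choose $x$ so that $w=M_tx$ has $\|w\|_2\ge\|M_t\|_F$. The statistic $\langle w,\sigma\rangle$ has mean $\|w\|_2^2$ at time $t$ and mean zero under $\pi$. Both variances are at most $\kappa\|w\|_2^2$. Chebyshev's inequality gives
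$$d(t)\ge1-8\kappa/\|M_t\|_F^2.$$
For $t=t_*-1-s$, (8) gives $\|M_t\|_F\ge e^{\gamma s}$. Take $s$ to be a large constant. ∎

### 6.2 Key Technical Results

The number of jumps of a lineage in time $t$ is stochastically at most $N_t$, where $N_t=t$ in the synchronous case and $N_t\sim\mathrm{Poisson}(t)$ otherwise. Applying Cauchy–Schwarz inside a ball of radius $3t$, and (3) outside it, gives
$$\epsilon(t)\le V(3t)^{1/2}e^{-\gamma t}+P(N_t>3t).$$
The right side tends to zero. Fix an integer $T$, independent of $p$, with $\epsilon(T)\le1/2$. All rounds in this section have length $T$.

**Lemma 6.** *For every $\eta>0$ there is an integer $m$, independent of $p$ and $Z$, such that any $m$ given particles of $Z$ all escape removal in a round with probability at most $\eta$.*

*Proof.* Appendix A.

Write $H^2(\mu,\nu)=\sum_\zeta(\sqrt{\mu(\zeta)}-\sqrt{\nu(\zeta)})^2$. The metric $H$ dominates total variation, and $H^2$ is subadditive over product measures.

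**Lemma 7.** *Fix $m$ and $\lambda_0>0$. There is a constant $c$ with the following property. Consider a BAR process on $n$ nodes that satisfies (C1) and has $\lambda:=\|M_1\|_2\ge\lambda_0$. If $|Y|\le m$ and $\mu_x$ is the law of $\sigma_t|_Y$ started from $x$, then*
$$H^2(\mu_x,\mu_y)\le(n+t+1)^c\lambda^{2t}\qquad\text{for all }x,y,t.$$

*Proof.* Appendix B.

### 6.3 The Upper Bound

Fix $\delta\in(0,1)$. Put $k=\lceil\delta\log p\rceil$ and $t=t_*+k$, and take $m$ from Lemma 6 with $\eta=e^{-2/\delta}$. Choose a positive integer $\ell=O(\log p)$ such that $N_{kT}$ and $N_t$ each exceed $\ell$ with probability at most $p^{-2}$.

*Step 1: the surviving set has bounded clusters.* Run $k$ rounds from $Z_0=[p]$. Join two nodes of $Z_k$ if their distance is at most $2\ell$, and call the connected components *clusters*.

Follow each original particle through its successive endpoints until it is removed, identifying particles that land on the same node. Given the past, its displacement in a round is stochastically at most $N_T$. So, with probability at least $1-1/p$, no particle travels farther than $\ell$.

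On this event, a cluster with at least $m$ nodes requires $m$ original particles in a common ball of radius $(2m+1)\ell$ to remain distinct and survive all $k$ rounds. By Lemma 6, this has probability at most
$$p\,V((2m+1)\ell)^m\,\eta^k\le p^{-1+o(1)}.$$
Thus, with probability $1-o(1)$, all the clusters $Y_1,Y_2,\dots$ have fewer than $m$ nodes. Fix such a realization of $Z_k$.

*Step 2: the clusters are nearly independent.* Let $\Lambda_h$ be the $\ell$-neighborhood of $Y_h$. These sets are disjoint, and $|\Lambda_h|\le mV(\ell)=p^{o(1)}$. On each $\Lambda_h$, replace every instruction to copy a node outside $\Lambda_h$ by an independent fair spin.

This gives independent BAR processes satisfying (C1), whose signed matrices are the principal submatrices of $\hat A$ on the sets $\Lambda_h$. At time $t$ they agree with the original process on $Z_k$, unless some lineage makes more than $\ell$ jumps. That event has probability at most $1/p$.

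Let $\lambda_h$ be the value of $\|M_1\|_2$ for the process on $\Lambda_h$. In the asynchronous case, $\lambda_h\ge e^{-2}$. In the synchronous case, $\lambda_h\ge a_{min}$, because $\Lambda_h$ contains a node together with all its parents. Lemma 7 gives
$$\bar d_{Z_k}(t)\le\frac2p+p^{o(1)}\Big(\sum_h\lambda_h^{2t}\Big)^{1/2}.\tag{9}$$

*Step 3: summing over clusters.* Let $\phi(z)=z^{2t}$ in the synchronous case and $\phi(z)=e^{2t(z-1)}$ otherwise. This function is convex and nonnegative. For each $h$, a suitable eigenvector of the submatrix gives a unit vector $v_h$, supported on $\Lambda_h$, with $\lambda_h^{2t}=\phi(\langle v_h,\hat Av_h\rangle)$. These vectors are orthonormal. By Jensen's inequality and (8),
$$\sum_h\lambda_h^{2t}\le\sum_h\langle v_h,\phi(\hat A)v_h\rangle\le\operatorname{tr}\phi(\hat A)=\|M_t\|_F^2\le p^{-2\gamma\delta}.$$

Now (7) and (9) give $\bar d(t+kT)\to0$. For large $p$, therefore,
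$$t_{mix}(\theta)\le t_*+(T+1)\lceil\delta\log p\rceil.$$
Since $\delta$ is arbitrary and $T$ does not depend on it, this and Lemma 5 prove Theorem 4. ∎

## 7 A Matching Lower Bound

Neither inequality in Theorem 3 can be improved by more than a constant factor, even for nilpotent $\hat A$.

**Lemma 8.** *Let $L\ge1$, and let $p\ge16$ be a multiple of $2L$. There are two synchronous BAR processes on $p$ nodes, each with in-degrees at most two, $\hat A^{2L}=0$ and $\tau=2L$, which satisfy respectively*
$$t_{mix}(1/4)=\tau\qquad\text{and}\qquad t_{mix}(1/4)>\frac\tau2\left\lfloor\log_4\frac p{16}\right\rfloor.$$

*Proof.* For the first, take disjoint directed paths of $2L$ nodes. The first node of each path draws fresh fair spins, and every other node copies its predecessor. Then $\tau=2L$, and the process is exactly stationary at time $2L$.

For the second, consider the noiseless two-node process with signed matrix
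$$G=\frac12\begin{pmatrix}1&-1\\1&-1\end{pmatrix},\qquad G^2=0.$$
The product $\xi$ of its two spins evolves according to
$$E[\xi_{t+1}\mid\sigma_t]=\tfrac14\big(\sigma_t(1)-\sigma_t(2)\big)^2=\tfrac12(1-\xi_t).$$
Form a ring of $L$ layers with two nodes each. Layers $2,\dots,L$ copy the preceding layer, and layer $1$ is updated from layer $L$ by $G$. Take $p/(2L)$ disjoint rings.

Then $p/2$ pairs of spins circulate independently, and each undergoes one step of the two-node process every $L$ time units. A pair starting in layer $1$ completes its second step at time $2L$. Hence $\epsilon(t)=1$ for $t<2L$, while $\hat A^{2L}=0$.

Start once with all products equal to $+1$, and once with all equal to $-1$. At time $kL$, the means of the sum of the products differ by $p2^{-k}$, and both variances are at most $p/2$. Chebyshev's inequality gives $\bar d(kL)\ge1-4^{k+1}/p$. For $k=\lfloor\log_4(p/16)\rfloor$, we obtain $d(kL)\ge3/8$. ∎

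## 8 Comparison with Other Models

### 8.1 The Antivoter Model

Let $K$ be the transition matrix of simple random walk on a connected, non-bipartite simple graph with $p$ vertices. In the antivoter model, each vertex, at rate one, adopts the opposite of the spin of a uniformly chosen neighbor. This is the noiseless asynchronous BAR process with $\hat A=-K$. Put $\gamma=1+\lambda_{min}(K)>0$.

**Theorem 5.**

*(a) On every such graph,*
$$\frac{\log2}{\gamma}\le t_{mix}(1/4)\le\frac{\log 2p}{\gamma}\,\lceil64\log4p\rceil.$$

*(b) On regular graphs with uniformly subexponential growth and $\gamma$ bounded below, the model has cutoff. On the $L\times L$ triangular torus, $t_{mix}(\theta)=(1+o(1))\log p$.*

*(c) On regular graphs with both $\gamma$ and $1-\lambda_2(K)$ bounded below,*
$$\tfrac14\log p-O(1)\le t_{mix}(\theta)=O(\log p\,\log\log p).$$

*Proof.* (a) The matrix $M_t=e^{-t(I+K)}$ has spectral radius $e^{-\gamma t}$, so $\epsilon(t)\ge e^{-\gamma t}$. It is self-adjoint in $L^2(\nu)$, where $\nu$ is the stationary law of $K$ and $\nu(i)\ge p^{-2}$. Thus, for $x\in\{\pm1\}^p$,
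$$|(M_tx)(i)|\le p\,\|M_tx\|_{L^2(\nu)}\le pe^{-\gamma t}.$$
So $\epsilon(t)\le pe^{-\gamma t}$, and Theorem 3 applies.

(b) The first claim is Theorem 4. On the triangular torus, the eigenvalues of $K$ are
$$\tfrac13\big(\cos\alpha+\cos\beta+\cos(\alpha+\beta)\big)=\tfrac16|1+e^{i\alpha}+e^{-i\beta}|^2-\tfrac12,\qquad\alpha,\beta\in\tfrac{2\pi}L\{0,\dots,L-1\}.$$
All are at least $-1/2$. For fixed $\delta>0$ and large $L$, a fraction at least $c_\delta>0$ of them lie below $-1/2+\delta$. Hence $c_\delta pe^{-(1+2\delta)t}\le\|M_t\|_F^2\le pe^{-t}$, and $t_*\sim\log p$.

(c) The lower bound follows from Lemma 5 and $\|M_t\|_F^2\ge pe^{-4t}$. For the upper bound, choose $T=O(\log p)$ so that $\epsilon(T)\le1/p$ and the endpoint of any lineage has all point masses at most $2/p$.

Lemma 3 allows us to prescribe the labels. Starting from $Z$, perform one round with no particle doubled, followed by one with every particle doubled. Call the resulting sets $Z'$ and $Z''$. Let $g(u,v)$ be the probability that independent walks from $u$ and $v$ meet by time $T$. By (R3),
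$$E\big[|Z''|\mid Z'\big]\le|Z'|/p+4\sum_{u\ne v\in Z'}g(u,v).$$
Two independent stationary walks jump onto each other at expected rate $2/p$, so $\sum_{u\ne v\in[p]}g(u,v)\le2Tp$. By Lemma 1, $Z'$ can be realized as a subset of the endpoints of $|Z|$ independent walks. Therefore
$$E|Z''|\le|Z|/p+4|Z|^2(2/p)^2\,2Tp\le33T|Z|^2/p.$$
In terms of $y=33T|Z|/p$, this says that $Ey''\le y^2$.

By (7), $O(\log\log p)$ ordinary rounds bring $y$ below $1/\log p$ with probability $1-o(1)$. Put $y_j=(\log p)^{-(3/2)^j}$. If $y\le y_j$, Markov's inequality gives $P(y''>y_{j+1})\le y_j^{1/2}$, and these errors sum to $o(1)$. After $O(\log\log p)$ repetitions, $y_j<1/p$, which forces the set to be empty. Iterating (5) completes the proof. ∎

### 8.2 Larger Alphabets and Nonlinear Updates

In the influence model of Asavathiratham et al. (2001), nodes take $q\ge2$ values. Node $i$ chooses a parent $j$ with probability $a_{ij}$, where $\sum_ja_{ij}=1$, and passes the value of $j$ through a Markov kernel depending on $(i,j)$.

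**Theorem 6.** *If an influence model satisfies $\max_i\bar d_{\{i\}}(T)\le1/(2q)$, then $t_{mix}(\theta)\le T\lceil32q\log(p/\theta)\rceil$.*

*Proof.* Realize each use of a kernel as an independent random map $[q]\to[q]$. A lineage then carries the composition $S$ of its maps, and its value is $S(x(J))$.

In place of a pair, sample $q$ paths $\omega_u^a$, $a\in[q]$, each of law $Q_u$, with a common endpoint. Given the endpoint, couple the outputs $S(\omega_u^a)(a)$ maximally, and call the family blind if they all agree. This has probability
$$\sum_{z\in[q]}\sum_j\min_aP(J=j,\ S(a)=z)=\sum_{z\in[q]}\min_xP_x(\sigma_T(u)=z)\ge\tfrac12.$$
Take $D=\{u:U_u>1-1/q\}$, and select $\omega_u^{x(J_u)}$ as before. The proof of Lemma 3 carries over, since an isolated blind particle receives the common output for every $x$.

In Lemma 4, (R2) still has probability at least $r/8$. The bound (6) becomes $qr+q^2E[|C|q^{-|C|}]\le2qr$. Each particle is therefore removed with probability at least
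$$\frac r8+\frac1q\Big(\frac12-2qr\Big)_+\ge\frac1{32q}.$$
Iterate as in (7). ∎

Linearity of the update probabilities cannot be dropped. Let a first spin be refreshed at every step, and let two other spins each be multiplied by the first. Every spin is uniform from time two onwards, yet the product of the last two never changes.

## 9 Conclusions

The signed matrix of a BAR process determines its mixing time up to a factor $O(\log p)$, and that factor is necessary. Under (C1)–(C3), it determines the mixing time asymptotically. One natural question remains open here: whether (C1) and (C2) alone imply $t_{mix}=O(\log p)$. Theorem 5(c) comes within a factor $\log\log p$ of this for the antivoter model on expanders.

## Appendix A. Proof of Lemma 6

Let $I_u$ indicate that $u$ is removed. By Lemma 4, $EI_u\ge1/64$. Three paths are attached to each particle: its lineage and the two paths of its pair. For an integer $R$, let $\mathcal E_u$ be the event that, for every particle $v$, each of these paths makes at most $\max\{R,\operatorname{dist}(u,v)\}/10$ jumps. Then
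$$P(\mathcal E_u^c)\le\delta_R:=3\sum_{r\ge R}V(r)\,P(N_T>r/10),$$
and $\delta_R\to0$ as $R\to\infty$ by (C3).

Repeat the round with the same randomness, but with $Z\cap\mathcal B(u,R)$ in place of $Z$. Let $I_u'$ indicate that $u$ is removed in this round and that all lineages from $Z\cap\mathcal B(u,R)$ stay in $\mathcal B(u,2R)$. This variable depends only on randomness attached to nodes of $\mathcal B(u,2R)$. So $I'_u$ and $I'_v$ are independent when $\operatorname{dist}(u,v)>4R$.

On $\mathcal E_u$, only particles within distance $R/5$ of $u$ can have a path that meets a path of $u$. Their paths stay in $\mathcal B(u,3R/10)$, which no path from outside $\mathcal B(u,R)$ enters. Hence $I_u=I'_u$ on $\mathcal E_u$. It follows that $|\operatorname{Cov}(I_u,I_v)|\le4\delta_R$ when $\operatorname{dist}(u,v)>4R$.

The sum of $I_u$ over $m$ given particles thus has mean at least $m/64$ and variance at most $mV(4R)+4m^2\delta_R$. By Chebyshev's inequality, it vanishes with probability at most
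$$64^2\big(V(4R)/m+4\delta_R\big).$$
Choose $R$ large, and then $m$ large. ∎

## Appendix B. Proof of Lemma 7

Let $P_s$ be the transition semigroup. We first find $\Gamma\le(n+t+1)^{c'}$, with $c'=c'(m,\lambda_0)$, such that for all $s\le t$ and all polynomials $f$ on $\{\pm1\}^n$ of degree at most $m$,
$$\|P_sf\|_\infty\le\Gamma\lambda^s\|f\|_\infty\qquad\text{if }f\text{ is odd},\tag{10}$$
$$\max P_sf-\min P_sf\le\Gamma\lambda^{2s}\|f\|_\infty\qquad\text{if }f\text{ is even}.\tag{11}$$

Let $\chi_W(x)=\prod_{i\in W}x(i)$. Give polynomials the Euclidean norm of their coefficients in this basis. By (C1), the one-step operator and the generator send $\chi_W$, respectively, to
$$\prod_{i\in W}(\hat Ax)(i)\qquad\text{and}\qquad\sum_{i\in W}\big((\hat Ax)(i)-x(i)\big)\chi_{W\setminus\{i\}}.$$
After reducing by $x(j)^2=1$, write either operator as $\mathcal D+\mathcal N$. Here $\mathcal D$ preserves the degree and $\mathcal N$ lowers it by a positive even number.

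For $|W|=j$, identify $\chi_W$ with the normalized symmetrization of $\bigotimes_{i\in W}e_i$. Under this isometry, $\mathcal D$ on degree $j$ is an orthogonal compression of $\hat A^{\otimes j}$ in the synchronous case. In the asynchronous case, it is a compression of the sum of $j$ copies of $\hat A-I$, one on each tensor factor. It is then symmetric, with eigenvalues at most $j\log\lambda$. In both cases, the evolution under $\mathcal D$ for time $s$ has norm at most $\lambda^{js}$ on degree $j$. Note that $\lambda\le1$.

There are at most $(n+1)^m$ monomials of degree at most $m$. The coefficients of $\mathcal N\chi_W$ have absolute sum at most $2m$, so $\|\mathcal N\|\le2m(n+1)^{m/2}$. Expand $P_s$ in the number of factors $\mathcal N$, using Duhamel's formula in continuous time. At most $m$ such factors can occur. The norm of $P_s$ on odd polynomials is therefore at most
$$\lambda^s\sum_{h=0}^m\big(s\|\mathcal N\|/\lambda_0^2\big)^h.$$
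On even polynomials modulo constants, the same bound holds with $\lambda^{2s}$ in place of $\lambda^s$. Since $\|f\|_2\le\|f\|_\infty\le(n+1)^{m/2}\|f\|_2$, we obtain (10) and (11).

We may assume that $Y\ne\emptyset$. Fix $\zeta\in\{\pm1\}^Y$, and let $e$ and $o$ be the even and odd parts of $\mathbb I\{x|_Y=\zeta\}$. Then $|o|\le e\le1/2$, and $\mu_x(\zeta)=P_te(x)+P_to(x)$. The symmetrization of $\mu_x$ is $\bar\mu_x(\zeta)=P_te(x)$. By (11),
$$H^2(\bar\mu_x,\bar\mu_y)\le\sum_\zeta|\bar\mu_x(\zeta)-\bar\mu_y(\zeta)|\le2^m\Gamma\lambda^{2t}.\tag{12}$$

It remains to bound $H^2(\mu_x,\bar\mu_x)$. Put $\alpha=P_te(x)$. The contribution of $\zeta$ is zero if $\alpha=0$, and at most $(P_to(x))^2/\alpha$ otherwise. If $\alpha\le\lambda^{2t}$, then it is at most $\lambda^{2t}$, because $|P_to(x)|\le\alpha$.

Suppose that $\alpha>\lambda^{2t}$. Let $s\le t$ be the first time with $\lambda^{2s}\le\alpha$, so that $\lambda^{2s}\ge\lambda_0^2\alpha$. Since $\alpha$ is an average of values of $P_se$, (11) gives
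$$\|P_so\|_\infty\le\max P_se\le(1+\Gamma)\alpha.$$
The polynomial $P_so$ is odd and has degree at most $m$. Applying (10) to it for the remaining time $t-s$ gives
$$\frac{(P_to(x))^2}{\alpha}\le\Gamma^2(1+\Gamma)^2\alpha\lambda^{2(t-s)}\le\Gamma^2(1+\Gamma)^2\lambda_0^{-2}\lambda^{2t}.$$
Sum over $\zeta$, do the same for $y$, and combine with (12) by the triangle inequality for $H$. Since $n+t+1\ge2$, constant factors can be absorbed into the exponent $c$. ∎

## References

- C. Asavathiratham, S. Roy, B. Lesieutre and G. Verghese. The influence model. *IEEE Control Systems Magazine*, 21, 2001.
- J. Astoquillca and D. Valesin. Ergodicity of the voter model with dynamic anti-voter bonds. arXiv:2604.10051, 2026.
- P. Caddeo and E. Lubetzky. The noisy voter model with general initial conditions. arXiv:2507.16188, 2025.
- J. T. Cox, Y. Peres and J. E. Steif. Cutoff for the noisy voter model. *Ann. Appl. Probab.*, 26, 2016.
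- M. Dyer, L. A. Goldberg and M. Jerrum. Matrix norms and rapid mixing for spin systems. *Ann. Appl. Probab.*, 19, 2009.
- N. Gantert, M. Löwe and J. E. Steif. The voter model with anti-voter bonds. *Ann. Inst. H. Poincaré Probab. Statist.*, 41, 2005.
- T. P. Hayes. A simple condition implying rapid mixing of single-site dynamics on spin systems. *FOCS*, 2006.
- R. Holley and T. M. Liggett. Ergodic theorems for weakly interacting infinite systems and the voter model. *Ann. Probab.*, 3, 1975.
- M. Huber and G. Reinert. The stationary distribution in the antivoter model: exact sampling and approximations. In *Stein's Method: Expository Lectures and Applications*, IMS, 2004.
- D. Katselis, C. L. Beck and R. Srikant. Mixing times and structural inference for Bernoulli autoregressive processes. arXiv:1612.06061, 2016.
- E. Lubetzky and A. Sly. Cutoff for the Ising model on the lattice. *Invent. Math.*, 191, 2013.
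- E. Lubetzky and A. Sly. Fast initial conditions for Glauber dynamics. *Probab. Theory Related Fields*, 181, 2021.
- N. S. Matloff. Ergodicity conditions for a dissonant voting model. *Ann. Probab.*, 5, 1977.
- J. G. Propp and D. B. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures Algorithms*, 9, 1996.
- H. Ramadas. Mixing of the noisy voter model. *Electron. Commun. Probab.*, 19, 2014.
- D. B. Wilson. Mixing times of lozenge tiling and card shuffling Markov chains. *Ann. Appl. Probab.*, 14, 2004.
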